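# Pointwise Convergence and Divergence of Least Squares Regression with Generalized K-Norm Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether least squares regression with penalty $\lambda\|f\|_K^p$ converges at almost every input for every distribution with bounded outputs. For the Gaussian kernel it does not, in any dimension and for any $p>0$. Consider deterministic parameters with $\lambda\to0$ and bounded bandwidth, neither dropping by more than a constant factor per observation. We construct a noiseless distribution on a Cantor set, with a continuous target, on which the estimator is almost surely unbounded at almost every point. The same holds for tensor products of two or more Sobolev spaces of a common integer order. For Sobolev kernels of any integer order on an interval, we prove a maximal inequality that is uniform over the input distribution. Almost everywhere convergence follows when $\lambda$ decreases slowly enough.

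## 1. Introduction

Let $X=[0,1]^d$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be the first $m$ terms of an independent sequence drawn from a distribution $\rho$ on $X\times[-M,M]$. Write $\rho_X$ for the marginal, $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, and $f_\rho$ for the regression function. Given a Mercer kernel $K$ with reproducing kernel Hilbert space $\mathscr H_K$ and an exponent $p>0$, consider

$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathscr H_K}\ \mathscr E_{\mathbf z}(f)+\lambda\|f\|_K^p,\qquad \mathscr E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2. \tag{1}$$

Our results hold for every choice of minimizer. The mean square error of (1) is studied in [1–3]. Wang and Nie [1] analyze it through the stepping-stone function

$$f_\lambda=(L_K^\alpha+\lambda^\beta I)^{-1}L_K^\alpha f_\rho,\qquad \alpha,\beta>0, \tag{2}$$

where $L_K$ is the integral operator of $K$ on $L^2_{\rho_X}$. Their inequality (32) asserts that $\|f_\lambda\|_\infty\le\|f_\rho\|_\infty$. Its derivation uses an $L^2$ operator norm as an $L^\infty$ bound, so it leaves open whether regularization controls the values of a predictor at all.

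The weakest form of this question is whether $f_{\mathbf z,\lambda}(x)\to f_\rho(x)$ for almost every $x$, whatever $\rho$ is. Nearest neighbour and local averaging rules have this property [5], [6, Chapter 25]. For kernel regularization, universal consistency is known in mean square [4]. Uniform error bounds require assumptions on the target or on the marginal [7–9].

We show that the answer depends on the kernel. It is negative for the Gaussian kernel and for tensor product Sobolev kernels. It is positive for univariate Sobolev kernels of every integer order.

## 2. Main Results

**Definition 1.** A *smooth family* consists of the kernels

$$K_\sigma(x,x')=\int_{\mathbb R^d}\cos\frac{\langle\xi,x-x'\rangle}{\sigma}\,\varphi(\xi)\,d\xi,\qquad\sigma>0,$$

where $\varphi$ is an even probability density with all moments finite. A *Sobolev kernel of order* $n\in\mathbb N$ is a kernel with $\mathscr H_K=H^n[0,1]^{\otimes d}$, up to equivalence of norms.

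Gaussian and inverse multiquadric kernels form smooth families. Products of univariate Matérn kernels of smoothness $n-1/2$, such as $\exp(-\|x-x'\|_1)$, are Sobolev kernels. A Sobolev kernel is always kept fixed, and conditions on $\sigma$ do not apply to it.

**Definition 2.** A deterministic schedule $(\lambda_m,\sigma_m)$ is *regular* if

$$\lambda_m\to0,\qquad\sup_m\sigma_m<\infty,\qquad\inf_m\frac{\lambda_{m+1}}{\lambda_m}>0,\qquad\inf_m\frac{\sigma_{m+1}}{\sigma_m}>0.$$

Then $f_{\mathbf z,\lambda_m}$ denotes (1) with kernel $K_{\sigma_m}$. An associated *hold-out estimator* computes (1) for finitely many pairs with $\lambda\ge\lambda_m$ and $\sigma\ge\sigma_m$, including $(\lambda_m,\sigma_m)$. It returns a candidate with least squared error on an independent sample of size $m$.

Polynomially decreasing $\lambda_m$, with constant or polynomially decreasing $\sigma_m$, is regular.

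**Theorem 3.** *Consider a smooth family with $d\ge1$, or a Sobolev kernel with $d\ge2$.*

*(a) For every $p>0$ and every regular schedule, there are a marginal $\rho_X$ on a Cantor set and a continuous $f_\rho$ with $|f_\rho|\le1/2$ such that, with $y=f_\rho(x)$, almost surely*

$$\limsup_{m\to\infty}|f_{\mathbf z,\lambda_m}(x)|=\infty\quad\text{for }\rho_X\text{-almost every }x.$$

*The same holds for every associated hold-out estimator.*

*(b) For each single kernel of these types, there is such a distribution for which, for all $\alpha,\beta>0$, $\limsup_{\lambda\to0}|f_\lambda(x)|=\infty$ almost everywhere.*

Projecting the output onto $[-1,1]$ does not restore convergence, since the error is then at least $1/2$ infinitely often.

**Theorem 4.** *Let $d=1$ and let $K$ be a Sobolev kernel of any order $n$.*

*(a) There is a constant $C_{K,\alpha}$ such that, for every $\rho_X$ and every $f_\rho\in L^2_{\rho_X}$,*

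$$\Big\|\sup_{\lambda>0}|f_\lambda|\Big\|_\rho\le C_{K,\alpha}\|f_\rho\|_\rho. \tag{3}$$

*Moreover, $f_\lambda\to f_\rho$ almost everywhere as $\lambda\to0$.*

*(b) Let $p>0$, $\lambda_m\to0$, and $m\lambda_m^{\max\{2,6/p\}}/\log m\to\infty$. For every $\rho$ with bounded outputs, almost surely $f_{\mathbf z,\lambda_m}(x)\to f_\rho(x)$ for $\rho_X$-almost every $x$.*

Theorem 4 is proved in Sections 3–5, and Theorem 3 in Sections 6–8.

## 3. Error Decomposition

Put $T_t^\alpha=(L_K^\alpha+t^\alpha I)^{-1}L_K^\alpha$. The function (2) is $T_t^\alpha f_\rho$ with $t=\lambda^{\beta/\alpha}$. For a data-dependent $t$ chosen in Section 5, we write

$$f_{\mathbf z,\lambda}(x)-f_\rho(x)=\big(f_{\mathbf z,\lambda}-T_t^1f_\rho\big)(x)+\big(T_t^1f_\rho-f_\rho\big)(x). \tag{4}$$

The first term is the sample error, and the second is the regularization error. A standard square function argument (see [10]) removes the dependence on $\alpha$. For $k\in\mathbb Z$, let $t_k=2^{-k}$ and let $E_k$ be the spectral projection of $L_K$ onto $(t_k,\infty)$.

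**Lemma 5.** *For every Mercer kernel, every $\rho_X$ and every $f\in L^2_{\rho_X}$,*

$$\sum_k\Big\|\sup_{t_k\le t\le2t_k}|T_t^\alpha f-E_kf|\Big\|_\rho^2\le C_\alpha\|f\|_\rho^2.$$

*Proof.* We use the version of $T_t^\alpha f$ obtained by integrating its derivative in $t$, which is continuous in $t$ at almost every point. The square of the supremum is at most

$$2|T_{t_k}^\alpha f-E_kf|^2+2\int_{t_k}^{2t_k}|t\,\partial_tT_t^\alpha f|^2\,\frac{dt}t.$$

Let $\psi(u)=\min\{u,1/u\}^\alpha$. At an eigenvalue $u$, the multipliers of the two operators are bounded by $\psi(u/t_k)$ and $\alpha\psi(u/t)$. Both $\sum_k\psi(u/t_k)^2$ and $\int_0^\infty\psi(u/t)^2dt/t$ are bounded uniformly in $u$. The spectral theorem gives the claim. □

## 4. Regularization Error

In this section $d=1$, $\mu=\rho_X$, and constants depend only on $K$. Let $\mathcal P$ denote the polynomials of degree less than $n$. We compare $E_k$ with local polynomial fits.

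For $\theta\in(0,1)$, consider the half-open dyadic subintervals of $I_0=[-\theta,2-\theta)$. Write $\hat I$ for the parent of $I$ and $I'$ for its sibling. For $0\le\tau\le1$, let $P_{I,\tau}f\in\mathcal P$ minimize

$$\int(f-v)^2(1_I+\tau1_{I'})\,d\mu.$$

This fit is determined $\mu$-almost everywhere on $I$. Let $P_If$ be the ordinary least squares fit on $I$.

**Lemma 6.** *For each $\theta$ and $f$, there is $F$ with $\|F\|_\rho\le C\|f\|_\rho$ such that $|P_{I,\tau}f|\le F$ almost everywhere on $I$, for every $I\ne I_0$ and every $\tau$.*

*Proof.* We first bound $\sup_{I\ni x}|P_If(x)|$. This part is the argument of Culiuc and Treil [11]; see also [12]. By monotone convergence, it suffices to bound $\sum_I\int_{D_I}(P_If)^2d\mu$ for disjoint sets $D_I\subset I$, of which finitely many are nonempty.

Put $U_I=\bigcup_{J\subseteq I}D_J$. For $s\ge0$, let $v_I^s$ attain

$$\Phi_I=\max_{v\in\mathcal P}\Big\{\int_I(2fv-v^2)\,d\mu-s\int_{U_I}v^2d\mu\Big\}.$$

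Then $0\le\Phi_I\le\int_If^2d\mu$. Testing $v_I^s$ on the two children $J_1,J_2$ of $I$ gives

$$\Phi_{J_1}+\Phi_{J_2}\ge\Phi_I+s\int_{D_I}(v_I^s)^2d\mu.$$

By telescoping,

$$s\sum_I\int_{D_I}(v_I^s)^2d\mu\le\|f\|_\rho^2. \tag{5}$$

Diagonalize the form $\int_{U_I}v^2d\mu$ in an orthonormal basis $(u_a)$ of $\mathcal P$ in $L^2(\mu|_I)$. There are at most $n$ eigenvalues $\gamma_a$, all in $[0,1]$, and

$$v_I^s=\sum_a\frac{\langle f,u_a\rangle}{1+s\gamma_a}\,u_a.$$

Hence $v_I^s(x)\prod_a(1+s\gamma_a)$ is a polynomial in $s$ of degree less than $n$. Its $n$th difference vanishes, so

$$|P_If|=|v_I^0|\le\sum_{s=1}^n\binom ns(1+s)^n|v_I^s|.$$

Together with (5), this gives the first bound.

Now take an orthonormal basis $(u_a)$ of $\mathcal P$ in $L^2(\mu|_{\hat I})$ that is also orthogonal on $I$. Put $\gamma_a=\int_Iu_a^2d\mu$ and $c_a=\int_I(f-P_{\hat I}f)u_a\,d\mu$. The corresponding integrals over $I'$ are $1-\gamma_a$ and $-c_a$. Thus, on $I$,

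$$P_{I,\tau}f-P_{\hat I}f=\sum_{\gamma_a>0}\frac{(1-\tau)c_a}{\gamma_a+\tau(1-\gamma_a)}\,u_a.$$

This is bounded in modulus by $F_I=1_I\sum_{\gamma_a>0}|c_au_a|/\gamma_a$, and

$$\|F_I\|_\rho^2\le n\int_I(P_If-P_{\hat I}f)^2d\mu.$$

The piecewise polynomial spaces of successive generations are nested, so $\sum_I\|F_I\|_\rho^2\le n\|f\|_\rho^2$. Take $F=\sup_I1_I|P_If|+(\sum_IF_I^2)^{1/2}$. □

For a finite measure $\nu$ on a compact interval $J$, define

$$\Lambda(\nu)=\min\Big\{\int q^2d\nu:\ q\text{ monic of degree }n-1\Big\}.$$

Moving a root of $q$ to the nearest point of $J$ does not increase $|q|$ on $J$. We may therefore minimize over the compact set of polynomials with all roots in $J$. The functional $\Lambda$ is monotone, homogeneous, and continuous along segments of measures. This single number controls both approximation by $\mathcal P$ and degeneracy of $\mathcal P$.

**Lemma 7.** *For $g\in H^n(J)$ and $v\in\mathcal P$,*

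$$\min_{u\in\mathcal P}\int(g-u)^2d\nu\le\Lambda(\nu)\Big(\int_J|g^{(n)}|\,dx\Big)^2, \tag{6}$$

$$\Lambda(\nu)\sup_Jv^2\le(3|J|)^{2n-2}\int v^2d\nu. \tag{7}$$

*Proof.* Let $q$ attain $\Lambda(\nu)$, with its roots in $J$. The error of Hermite interpolation of $g$ at these roots is $q(x)g^{(n-1)}(\xi_x)/(n-1)!$ for some $\xi_x\in J$. Add $q\,g^{(n-1)}(a)/(n-1)!$ to the interpolant, with $a\in J$ fixed. The error becomes at most $|q(x)|\int_J|g^{(n)}|$, which proves (6).

For (7), rescale to $J=[0,1]$ and factor $v\ne0$. Let $q_0$ be the monic factor collecting the roots of modulus at most $2$. Each of its linear factors has modulus at most $3$ on $J$. Every other linear factor varies in modulus by a ratio of at most $3$. Hence $|v|\ge3^{1-n}|q_0|\sup_J|v|$ on $J$. Multiplying $q_0$ by a power of $x$ brings its degree to $n-1$ without increasing its modulus. □

Put $e(I)=|I|\Lambda(\mu|_I)$. Then $e(\hat I)\ge2e(I)$ and $e(I)\le|I|^{2n-1}$. The number $e_0=e(I_0)$ does not depend on $\theta$.

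Fix $0<t<e_0$. The maximal dyadic intervals with $e(I)\le t/2$ form a finite partition $\mathcal S$ of $I_0$. For $I\in\mathcal S$, let $\tau_I\in[0,1]$ be the least number for which the weight $w_I=1_I+\tau_I1_{I'}$ satisfies $|\hat I|\Lambda(w_I\mu)\ge t/2$. By continuity,

$$t/2\le|\hat I|\,\Lambda(w_I\mu)\le t. \tag{8}$$

Define

$$A_tf=\sum_{I\in\mathcal S}1_I\,P_{I,\tau_I}f.$$

The weights have bounded overlap. Given $x\in I_0$, let $J_0\in\mathcal S$ contain $x$, and let $J_1,J_2,\dots$ be its ancestors. If $x\in I'$ with $I\in\mathcal S$, then $I'=J_i$ for some $i\ge0$. For $i\ge1$ we have $e(J_i)>2^{i-2}t$, and (8) gives $2\tau_Ie(J_i)\le t$. Therefore

$$\tau_I\le\min\{1,2^{1-i}\},\qquad\sum_{I\in\mathcal S}w_I\le4. \tag{9}$$

**Proposition 8.** *For $g\in\mathscr H_K$, $f\in L^2_{\rho_X}$ and $0<\delta\le1/4$,*

$$\|g-A_tg\|_\rho^2\le Ct\|g\|_K^2, \tag{10}$$

$$\int_0^1\|A_tf\|_\rho^2\,d\theta\le C\delta^{-2n}t^{-1}\|L_K^{1/2}f\|_\rho^2+C\sqrt\delta\,\|f\|_\rho^2. \tag{11}$$

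*Proof.* Extend $g$ beyond $[0,1]$ with $g^{(n)}=0$. By (6) and (8), the left side of (10) is at most

$$2t\sum_{I\in\mathcal S}|I|\Big(\frac1{|\hat I|}\int_{\hat I}|g^{(n)}|\,dx\Big)^2.$$

The dyadic maximal inequality for Lebesgue measure bounds this by $8t\int|g^{(n)}|^2dx$.

For (11), put $v_I=P_{I,\tau_I}f$. Then

$$\|A_tf\|_\rho^2\le Q:=\sum_I\int v_I^2w_I\,d\mu=\sum_I\int fv_Iw_I\,d\mu.$$

For each interval $J$, choose a smooth $\chi_J$ compactly supported in its interior, with $0\le\chi_J\le1$. Take it equal to $1$ except within $\delta|J|$ of the endpoints, and with $|\chi_J^{(j)}|\le C(\delta|J|)^{-j}$ for $j\le n$. Set

$$\tilde w_I=\chi_I+\tau_I\chi_{I'},\qquad h=\sum_Iv_I\tilde w_I,\qquad b=\sum_I(w_I-\tilde w_I).$$

The Cauchy–Schwarz inequality gives

$$Q\le\|L_K^{1/2}f\|_\rho\,\|h\|_K+Q^{1/2}\Big(\int f^2b\,d\mu\Big)^{1/2}. \tag{12}$$

By Markov's inequality for polynomials, $|(v_I\tilde w_I)^{(n)}|\le C(\delta|I|)^{-n}w_I\sup_{\hat I}|v_I|$. The function $h$ is compactly supported in $I_0$. Hence (9), followed by (7) and (8), yields

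$$\|h\|_K^2\le C\int|h^{(n)}|^2dx\le C\delta^{-2n}\sum_I|I|^{1-2n}\sup_{\hat I}v_I^2\le C\delta^{-2n}Q/t.$$

In view of (12), it remains to show that $\int_0^1b(x)\,d\theta\le C\sqrt\delta$ for each $x\in[0,1]$. By (9),

$$b(x)\le\sum_{i:\,J_i\ne I_0}2^{1-i}\,1\{\operatorname{dist}(x,\partial J_i)\le\delta|J_i|\}.$$

Let $\ell_0=\sup\{\ell>0:\ell\,\Lambda(\mu|_{[x-\ell,x+\ell]})\le t/2\}$. This number lies in $(0,2]$ and does not depend on $\theta$. Since $e(J_1)>t/2$, we have $|J_0|\ge\ell_0/2$. Since $e(J_0)\le t/2$, we have $\operatorname{dist}(x,\partial J_0)\le\ell_0$.

For uniform $\theta$, the point $x$ lies within $a$ of the grid of dyadic mesh $\ell\le1$ with probability at most $2a/\ell$. Summing over $\ell$ shows that $|J_0|\ge\ell_0/\delta$ has probability at most $4\delta$. Outside this event, $|J_i|$ belongs to a fixed set of at most $2+\log_2(1/\delta)$ lengths. Each indicator above therefore has mean at most $C\delta\log(1/\delta)\le C\sqrt\delta$. □

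*Proof of Theorem 4(a).* The space $H^n[0,1]$ is dense in $L^2_{\rho_X}$, so $L_K$ is injective. Thus $f=\sum_jf_j$, where the functions $f_j=(E_j-E_{j-1})f$ are orthogonal.

Suppose that $t_k<e_0$. Then

$$A_{t_k}f-E_kf=\sum_{j\le k}(A_{t_k}f_j-f_j)+\sum_{j>k}A_{t_k}f_j.$$

Each $f_j$ has a representative with $\|f_j\|_K^2\le\|f_j\|_\rho^2/t_j$, so (10) applies to the first sum. To the second we apply (11) with $\delta=\frac14(t_j/t_k)^{2/(4n+1)}$. In $L^2(d\theta\,d\mu)$, this gives

$$\|A_{t_k}f-E_kf\|\le C\sum_j2^{-|j-k|/(8n+2)}\|f_j\|_\rho.$$

By Young's inequality, some $\theta$ satisfies $\sum_{t_k<e_0}\|A_{t_k}f-E_kf\|_\rho^2\le C\|f\|_\rho^2$. Lemma 6 now gives $\|\sup_{t_k<e_0}|E_kf|\|_\rho\le C\|f\|_\rho$.

By (6) with $\nu=\mu$, the embedding of $\mathscr H_K$ into $L^2_{\rho_X}$ is within $\sqrt{Ce_0}$ of an operator of rank at most $n$. So $L_K$ has at most $n$ eigenvalues above $Ce_0$. Consequently only boundedly many of the $E_k$ with $t_k\ge e_0$ are distinct. This also covers the case $e_0=0$.

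We have bounded $\sup_k|E_kf|$, and Lemma 5 gives (3). Pointwise convergence holds for finite combinations of eigenfunctions. It extends to all $f$ by density and (3). □

**Remark 9.** For $n=1$ and the usual norm, (3) follows from Stein's maximal theorem [10], which rests on positivity. Passenbrunner and Shadrin [13] prove almost everywhere convergence of spline projections with arbitrary knots, for Lebesgue measure. Here the order, the measure and the equivalent norm are all arbitrary. Our partition follows the idea of Birman and Solomyak [14]. Averaging over grids is due to Nazarov, Treil and Volberg [15].

## 5. Sample Error and Total Error

*Proof of Theorem 4(b).* Let $\Sigma=\mathbb E(K_x\otimes K_x)$ and $u=\mathbb E(yK_x)$, with empirical versions $\hat\Sigma$ and $\hat u$. Put $\Delta_m=\|\hat\Sigma-\Sigma\|+\|\hat u-u\|_K$.

The mean of $m$ independent centered vectors in a Hilbert space, each bounded by $B$, has norm above $\varepsilon$ with probability at most $2\exp(-m\varepsilon^2/2B^2)$ [16]. Hence $\Delta_m=O(\sqrt{\log m/m})$ almost surely, and

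$$\Delta_m\lambda_m^{-\max\{1,3/p\}}\to0. \tag{13}$$

Write $g_m=f_{\mathbf z,\lambda_m}$ and $N_m=\|g_m\|_K$. Comparison with $0$ gives $N_m\le(M^2/\lambda_m)^{1/p}$. For every $g\in\mathscr H_K$, the difference $\mathscr E_{\mathbf z}(g)-\mathscr E_{\mathbf z}(0)$ is within $\Delta_m(1+\|g\|_K)^2$ of $\|g-f_\rho\|_\rho^2-\|f_\rho\|_\rho^2$. Comparing $g_m$ with a fixed $g$, and using (13) and density, we obtain $\|g_m-f_\rho\|_\rho\to0$.

If $N_m>0$, stationarity in (1) gives $(\hat\Sigma+s_mI)g_m=\hat u$, where $s_m=\frac p2\lambda_mN_m^{p-2}$. Since $(\Sigma+s_mI)T^1_{s_m}f_\rho=u$,

$$\|g_m-T^1_{s_m}f_\rho\|_K\le\frac{2\Delta_m}{p\lambda_m}N_m^{2-p}(1+N_m). \tag{14}$$

By (13), this tends to zero along any subsequence on which $N_m$ is bounded away from zero.

If $f_\rho=0$, the left side of (14) is $N_m$. So $N_m\to0$, and $g_m\to0$ uniformly.

If $f_\rho\ne0$, mean square convergence gives $\liminf N_m>0$. The sample error in (4), with $t=s_m$, then tends to zero uniformly. It follows that $\|T^1_{s_m}f_\rho-f_\rho\|_\rho\to0$, which forces $s_m\to0$. Part (a) handles the regularization error. □

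## 6. Construction of a Divergent Distribution

We now turn to Theorem 3. The distribution is assembled from finite least squares problems with large fitted values.

**Definition 10.** A *configuration of height* $A$ consists of:

- a finite set $F$ with positive weights $w$ of total mass one;
- subspaces $V_k\subset\mathbb R^F$, finitely many, each containing the constants;
- disjoint nonempty sets $S,G\subset F$ with $w(G)\ge w(S)$;
- a function $h$ with $|h|\le1_S$, whose $L^2(w)$ projections $P_kh$ onto $V_k$ satisfy $\max_k|P_kh|\ge A$ on $G$.

Fix $p$ and a regular schedule, and put $R_m=\lambda_m^{-1/p}$. Let $\|\cdot\|_m$ be the kernel norm used at sample size $m$. Let $\mathcal B_m$ be the union over $\sigma\ge\sigma_m$ of the balls of radius $R_m$ in $\mathscr H_{K_\sigma}$. For a Sobolev kernel it is a single ball. The set $\mathcal B_m$ is equicontinuous, and it contains all candidates in Definition 2 when $|y|\le1$.

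For a finite set $\mathcal C\subset(0,1)^d$ and a map $\iota:F\to\mathbb R^d$, write $\tilde g(c,u)=g(c+\iota(u))$. Let $V_k^{\mathcal C}$ consist of the functions $v$ on $\mathcal C\times F$ with $v(c,\cdot)\in V_k$ for every $c$.

**Definition 11.** A configuration is *realizable* if the following holds for every $\mathcal C$, every sufficiently small $\eta>0$ and every $m_*$. There are an injection $\iota$ with $|\iota|\le\eta$ and sample sizes $m_k\ge m_*$ such that, with distances in the maximum norm:

- **(R1)** if $g\in\mathcal B_{m_k}$ and $|\tilde g|\le1/\eta$, then $\tilde g$ is within $\eta$ of $V_k^{\mathcal C}$;
- **(R2)** if $v\in V_k^{\mathcal C}$ and $|v|\le1/\eta$, then $v$ is within $\eta$ of $\tilde g$ for some $g$ with $\|g\|_{m_k}\le\eta R_{m_k}$.

**Proposition 12.** *Suppose that there are realizable configurations of every height. Then the conclusion of Theorem 3(a) holds. It also holds when $\mathscr E_{\mathbf z}$ in (1) is replaced by its expectation.*

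*Proof. The labels.* Divide $\mathbb N$ into consecutive blocks $b=1,2,\dots$. Block $b$ uses a realizable configuration of height $4^b$ and has length $\lfloor1/s\rfloor$, where $s=w(S)\le1/2$. Let $\omega_1,\omega_2,\dots$ be independent, each with the law $w$ of its block.

For $i$ in block $b$, put $a_i=2^{-b-2}$ if no earlier coordinate of that block lies in $S$, and $a_i=0$ otherwise. With $h$ taken from the block of $i$, and $\bar h$ its mean, define

$$y(\omega)=\sum_ia_i\,(h(\omega_i)-\bar h).$$

Since $|\bar h|\le s$, the terms of block $b$ have total modulus at most $2^{-b-1}$. So $y$ is continuous and $|y|\le1/2$. Its partial sums form a martingale.

A block visits $G$ before any visit to $S$ with probability at least

$$\tfrac12\big(1-(1-2s)^{\lfloor1/s\rfloor}\big)>\tfrac14.$$

By independence, almost every $\omega$ has infinitely many indices $i$ with

$$a_i\ne0,\qquad\omega_i\in G. \tag{15}$$

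*The inputs.* Let $x_*$ be the center of $X$. We define $x(\omega)=x_*+\sum_i\iota_i(\omega_i)$, choosing the maps $\iota_i$ inductively. Training and validation samples are generated by independent copies of $\omega$, whose law does not depend on these choices.

At stage $i$, let $\mathcal C$ be the set of values of the preceding partial sum. By induction it is in bijection with the histories $(\omega_1,\dots,\omega_{i-1})$. Each pair $(c,u)\in\mathcal C\times F$ specifies a *cell*, namely a value of $(\omega_1,\dots,\omega_i)$.

Let $\|\cdot\|$ be the $L^2$ norm given by the cell probabilities. Let $\bar y$ be the cell mean of $y$, and let $v_k^*$ be its projection onto $V_k^{\mathcal C}$. By the martingale property and independence,

$$v_k^*(c,u)=r(c)+a_i(c)P_kh(u),\qquad|r(c)|\le1. \tag{16}$$

Take a small $\eta$, to be fixed below. Choose $m_*\ge i$ so that the following event has probability at least $1-2^{-i}$: for all $m\ge m_*$, in both samples, all cell frequencies and cell label means are within $\eta$ of their true values. Obtain $\iota_i$ and $m_k$ from Definition 11.

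Next choose $\zeta_i>0$ less than a third of the least distance between the points $c+\iota_i(u)$, and less than their distance from $\partial X$. Require also that every function in $\bigcup_k\mathcal B_{m_k}$ varies by at most $\eta$ over distance $\zeta_i$. At each later stage $j$ we impose $\eta\le2^{-j}\zeta_i$.

The resulting map $x$ is a continuous injection, and its image is a Cantor set. Let $\rho_X$ be its law. Let $f_\rho$ be a continuous extension of $y\circ x^{-1}$ bounded by $1/2$.

*The estimator.* Work on the event above, with $m=m_k$. Implied constants depend only on the cell probabilities, on $\bar y$ and on the spaces $V_k$.

For $g\in\mathcal B_m$, replacing $g$ by the cellwise constant $\tilde g$ changes $\mathscr E_{\mathbf z}(g)^{1/2}$ by at most $\eta$. Hence $\mathscr E_{\mathbf z}(g)=O(1)$ if and only if $\tilde g=O(1)$. In that case,

$$\mathscr E_{\mathbf z}(g)=\|\tilde g-\bar y\|^2+s_{\mathbf z}+O(\eta), \tag{17}$$

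where the within-cell sample variance $s_{\mathbf z}$ does not depend on $g$.

Let $g=f_{\mathbf z,\lambda_m}$. Compare it in (1) with the function supplied by (R2) for $v_k^*$, whose penalty is at most $\eta^p$. This gives

$$\|\tilde g-\bar y\|^2\le\|v_k^*-\bar y\|^2+O(\eta+\eta^p). \tag{18}$$

A hold-out estimator lies in $\mathcal B_m$ and has no larger validation error. Applying (17) to the validation sample shows that it also satisfies (18). For the expected loss, the same comparison applies without sampling error.

In each case, (R1), (18) and the Pythagorean theorem give $\|\tilde g-v_k^*\|^2=O(\eta+\eta^p)$. Fix $\eta$ so small that $g$ is within $1$ of $v_k^*$ throughout every cell. By (16), whenever (15) holds at an index of block $b$, one of the sample sizes $m_k\ge i$ gives

$$|g(x(\omega))|\ge2^{b-2}-2.$$

By the Borel–Cantelli lemma, almost surely the sampling events hold for all large $i$. □

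To build configurations, we force fitted functions to vanish at chosen points.

**Lemma 13.** *Let $Z\subset F$ and $h|_Z=0$. Fix the weights outside $Z$, and give each point of $Z$ weight $\Theta$. As $\Theta\to\infty$, the projection of $h$ onto a subspace $V$ tends to its projection $v_0$ onto $\{v\in V:v|_Z=0\}$.*

*Proof.* The least squares error is at most that of $v_0$, which does not depend on $\Theta$. So the projections are bounded. Each limit point vanishes on $Z$ and has error at most that of $v_0$, and hence equals $v_0$. □

Rescaling all weights changes no projection, so we omit normalization below.

## 7. Smooth Kernels

**Proposition 14.** *For every $A$, there is a configuration of height $A$ with $F\subset\mathbb R$, in which each $V_k$ is the space of polynomials of degree at most some $q_k\ge1$.*

*Proof.* Let $D=\lceil100A^2\rceil$ and $N=2^D$. We first find a tridiagonal matrix whose eigenvectors are close to the Haar basis of $\mathbb R^N$.

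Each edge of the path $1,\dots,N$ bisects exactly one dyadic block. Number the edges $1,\dots,N-1$ by nonincreasing length of that block. Let $\nabla_iv$ be the difference of $v$ across edge $i$, and let $\mathsf J$ be the matrix of the form

$$\sum_{i=1}^{N-1}\varepsilon^{N-i}(\nabla_iv)^2,\qquad0<\varepsilon<1.$$

The space $U_i=\{v:\nabla_jv=0\text{ for all }j>i\}$ has dimension $i+1$. On it the form is at most $4N\varepsilon^{N-i}|v|^2$. By the min–max principle, each of the lowest $i+1$ unit eigenvectors satisfies $(\nabla_jv)^2\le4N\varepsilon$ for $j>i$.

As $\varepsilon\to0$, the $(i+1)$th eigenvector therefore tends, up to sign, to the unit vector of $U_i\ominus U_{i-1}$. This is the Haar vector of the $i$th block.

The off-diagonal entries next to the diagonal of $\mathsf J$ are nonzero. Hence its spectrum $Y$ is simple, and its unit eigenvectors satisfy

$$\psi_u(j)=\psi_u(1)\,Q_{j-1}(u),\qquad\psi_u(1)\ne0,\qquad u\in Y, \tag{19}$$

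where $Q_{j-1}$ is a polynomial of degree exactly $j-1$. The functions $u\mapsto\psi_u(j)$ form an orthonormal basis of $\ell^2(Y)$. Let $\Pi_k$ project onto the first $k$ of them.

We have $0\in Y$ and $\psi_0\equiv N^{-1/2}$, so

$$(\Pi_k1_{\{0\}})(u)=N^{-1/2}\sum_{j\le k}\psi_u(j).$$

For the Haar vector of a block $B$, with $k$ at its midpoint, the square of this expression is $|B|/4N$. These squares sum to $D/4$. We can therefore fix $\varepsilon$ so that

$$a_u:=\max_k|(\Pi_k1_{\{0\}})(u)|>0\quad(u\ne0),\qquad\sum_{u\ne0}a_u^2\ge D/5. \tag{20}$$

Next we equalize these values. For nonzero numbers $s_u$ and small $\delta>0$, put

$$W(x)=\delta^{-1}\prod_{u\in Y}(x-u-\delta s_u).$$

Its zero set $Z$ has $N$ points and is disjoint from $Y$. As $\delta\to0$, $W(u)\to-s_u\prod_{u'\ne u}(u-u')$. Thus we can make $\gamma(u)=W(u)/\psi_u(1)$ arbitrarily close to $1/2$ at $u=0$ and to $2A/a_u$ elsewhere.

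Take $F=Y\cup Z$, $S=\{0\}$, $G=Y\setminus\{0\}$, $h=\gamma(0)1_S$ and $q_k=N+k-1$ for $1\le k\le N$. Give $u\in Y$ the weight $\gamma(u)^{-2}$. Then $w(S)$ is close to $4$. By (20), $w(G)$ is close to $\sum_{u\ne0}a_u^2/4A^2\ge5$.

The elements of $V_k$ vanishing on $Z$ are the products of $W$ with polynomials of degree less than $k$. Division by $\gamma$ is an isometry from $L^2(Y,w)$ to $\ell^2(Y)$. By (19), it maps these products onto the range of $\Pi_k$.

The projection of $h$ onto them is therefore $\gamma\,\Pi_k1_{\{0\}}$. Its largest modulus over $k$ is close to $2A$ at every point of $G$. Lemma 13 finishes the proof. □

**Proposition 15.** *These configurations are realizable for every smooth family and every regular schedule.*

*Proof.* Put $\iota(u)=(\varepsilon u,0,\dots,0)$. The Fourier representation of $K_\sigma$ gives

$$|\partial_1^jg|\le C_j\sigma^{-j}\|g\|_{K_\sigma}. \tag{21}$$

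Fix $q=q_k$. Consider the functionals $g\mapsto\sigma^j\partial_1^jg(c)$ for $c\in\mathcal C$ and $j\le q$. Their Gram matrix is that of the functions $(\mathrm i\xi_1)^je^{\mathrm i\langle\xi,c\rangle/\sigma}$ in $L^2(\varphi)$. It is nonsingular, since a nontrivial exponential polynomial is nonzero almost everywhere.

This matrix is continuous in $\sigma$. By the Riemann–Lebesgue lemma, it has a nonsingular block diagonal limit as $\sigma\to0$. Consequently, any data of modulus at most $B$ for these functionals can be interpolated with $\|g\|_m\le CB$, uniformly in $m$.

Fix a large $T$. Let $m_k$ be the first $m\ge m_*$ with $R_m(\varepsilon/\sigma_m)^q\ge T$, and write $R=R_{m_k}$ and $\delta=\varepsilon/\sigma_{m_k}$. As $\varepsilon\to0$ we have $m_k\to\infty$, so regularity gives

$$T\le R\delta^q\le CT,\qquad\delta\to0.$$

By (21), each $g\in\mathcal B_{m_k}$ differs on $c+\iota(F)$ from its Taylor polynomial of degree $q$ by at most $CR\delta^{q+1}\le CT\delta$. This proves (R1) for small $\varepsilon$.

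For (R2), represent $v(c,\cdot)$ by polynomials with coefficients at most $C/\eta$. Prescribe these as the Taylor polynomials of $u\mapsto g(c+\iota(u))$. The required data are at most $C\delta^{-q}/\eta$, so we can achieve $\|g\|_{m_k}\le CR/(\eta T)$. Choose $T\ge C/\eta^2$, and then $\varepsilon$ small. □

**Remark 16.** Haar matrices are a classical source of divergent orthogonal series; see Olevskii [17]. Proposition 14 transfers this mechanism to polynomial spaces. Proposition 15 is a form of the flat limit, in which smooth kernel methods become polynomial fits [18, 19].

## 8. Tensor Product Kernels

A Sobolev kernel has no polynomial limit of high degree. When $d\ge2$, it has a limit consisting of additive functions. Least squares fitting by these functions is an electrical network problem.

**Proposition 17.** *For a Sobolev kernel with $d\ge2$ and a regular schedule, there are realizable configurations of every height.*

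*Proof. A network.* Take a binary tree of depth $D\ge384A^2$. The edge entering a node $Q$ at depth $\ell\ge1$ has resistance $r_Q=(3/2)^\ell$. Attach all $N=2^D$ leaves directly to a ground vertex. Join the ground to the root by a battery edge with resistance $1$ and electromotive force $1$.

Detach the leaves from the ground one at a time, from left to right. After $k$ steps, the current maximizes $2i_0-\sum_er_ei_e^2$, where $i_0$ is the battery current. The maximum is over circulations vanishing on detached edges. Call its value $\mathcal W_k$. Then $\mathcal W_N=0$, and $\mathcal W_0\ge1/4$ because the initial total resistance is at most $\sum_j(3/4)^j=4$.

Suppose that the leaves below $Q$ are $k+1,\dots,k'$. Let $i_Q>0$ be the current entering $Q$ at step $k$. Consider the circulation that carries $i_Q$ through the battery to $Q$ and then splits equally at each node. Its energy is at most $2r_Qi_Q^2$ above the edge entering $Q$, and at most $4r_Qi_Q^2$ from that edge down.

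Subtracting this circulation from the maximizer at step $k$ lowers the quadratic objective by exactly its energy. The result is admissible at step $k'$. Hence $\mathcal W_k-\mathcal W_{k'}\le6r_Qi_Q^2$. Summing over each level gives

$$\sum_Qr_Qi_Q^2\ge D/24. \tag{22}$$

*The configuration.* For a large even $s_0$, cut the battery edge into $s_0$ pieces of equal resistance, each with electromotive force $1$. Cut the edge entering $Q$ into an even number $s_Q$ of equal pieces, where

$$\frac{s_0r_Qi_Q}{4A}\le s_Q\le\frac{s_0r_Qi_Q}{2A}.$$

Let $S$ be the battery pieces and $G$ the other pieces, each weighted by its conductance. Every piece in $G$ carries a voltage of at least $2A$ at some step. By (22),

$$w(G)=\sum_Q\frac{s_Q^2}{r_Q}\ge\frac{s_0^2D}{384A^2}\ge s_0^2=w(S).$$

The subdivided graph is bipartite, with all original vertices on the left side. Give its vertices distinct integer labels, the ground receiving $0$. Identify each piece with the point $u=(\text{left label},\text{right label})$. Let $e_1,\dots,e_N$ be the final pieces of the leaf edges. Let $h$ be the electromotive force oriented from left to right, so $|h|=1_S$.

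Let $V_k^0$ consist of the functions $a(u_1)+b(u_2)$, modified arbitrarily at $e_1,\dots,e_k$. A function $v$ is orthogonal to $V_k^0$ exactly when $wv$ is a circulation vanishing on these pieces. The least squares residual of $h$ maximizes $\sum w(2hv-v^2)$ among such $v$. It is therefore the voltage at step $k$. Since $h=0$ on $G$, the projections of $h$ reach modulus $2A$ at every point of $G$.

Adjoin an $n\times n$ grid $Z$ with unused integer labels, and put $h=0$ there. Let $V_k$ consist of the functions

$$P(u)+a(u_1)+b(u_2),\qquad\deg P<n,$$

modified arbitrarily at $e_1,\dots,e_k$. Here $\deg$ is total degree. If such a function vanishes on $Z$, the mixed differences of $P$ vanish on $Z$, and so $P$ is additive. Thus the elements vanishing on $Z$ restrict to exactly $V_k^0$. Lemma 13 gives a configuration of height $A$.

*Realizability.* We use only the first two coordinates. Put $\iota(u)=\varepsilon u$, except that the first coordinate of $\iota(e_j)$ is $\varepsilon\kappa_j$ instead of $0$. The numbers $1>\kappa_1>\dots>\kappa_N>0$ are chosen below.

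Given constants $T_k\ge1$, let $m_k$ be the first $m\ge m_*$ with $R_m\varepsilon^{n-1/2}\ge T_k$. For small $\varepsilon$, regularity gives $R_{m_k}\varepsilon^{n-1/2}\le CT_k$.

In one variable, expand $g(c+\varepsilon u)$ to degree $n-1$, with $u$ bounded. As functionals on $H^n$, the term of degree $j$ has norm $O(\varepsilon^j)$, and the remainder has norm $O(\varepsilon^{n-1/2})$. The difference of the remainders at $u$ and $u'$ has norm $O(\varepsilon^{n-1/2}|u-u'|^{1/2})$. Norms of functionals multiply under tensor products. For $g\in\mathcal B_{m_k}$ we obtain

$$g(c+\varepsilon u)=P(u)+a(u_1)+b(u_2)+O(T_k\sqrt\varepsilon), \tag{23}$$

where $\deg P<n$, and $a,b$ have Hölder-$\frac12$ norms $O(T_k)$.

If $|\tilde g|\le1/\eta$, the values on $Z$ bound the coefficients of $P$ by $C(\eta^{-1}+T_k)$. Hence $\tilde g$ is within

$$C(\eta^{-1}+T_k)\sqrt{\kappa_{k+1}}+CT_k\sqrt\varepsilon \tag{24}$$

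of $V_k^{\mathcal C}$.

Conversely, let $v\in V_k^{\mathcal C}$ with $|v|\le1/\eta$. For each $c$, take a representation $P,a,b$ of $v(c,\cdot)$. Absorb the modifications at $e_1,\dots,e_k$ into the values $a(\kappa_1),\dots,a(\kappa_k)$. Extend $a,b$ to smooth functions supported in a fixed interval. Their $C^n$ norms and the coefficients of $P$ can be bounded by a number $B_k$ depending only on the configuration, $\eta$ and $\kappa_1,\dots,\kappa_k$.

Evaluate $P+a+b$ at $(x-c)/\varepsilon$, multiply by fixed smooth cutoffs with disjoint supports that equal $1$ near the points $c$, and sum. The resulting $g$ satisfies

$$\|g\|_K\le CB_k\varepsilon^{1/2-n}\le CB_kR_{m_k}/T_k,\qquad|\tilde g-v|\le CB_k\kappa_{k+1}. \tag{25}$$

For $k=0,\dots,N-1$ in turn, choose $T_k\ge CB_k/\eta$. Then choose $\kappa_{k+1}$ so that its contributions to (24) and (25) are below $\eta/2$. Finally take $\varepsilon$ small. This proves (R1) and (R2). □

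*Proof of Theorem 3.* Part (a) follows from Propositions 12, 14, 15 and 17.

For (b), apply Proposition 12 to the expected loss, with a fixed kernel, $p=2$ and $\lambda_m=1/m$. The minimizer is $T^1_{1/m}f_\rho$, so $\limsup_{t\to0}|T_t^1f_\rho|=\infty$ almost everywhere. By Lemma 5, $\sup_t|T_t^\alpha f_\rho-T_t^1f_\rho|$ is finite almost everywhere for every $\alpha>0$. □

**Remark 18.** Theorem 3(b) shows that inequality (32) of [1] fails even if its constant may depend on the distribution and on the point. It does not contradict mean square rates under a source condition. Indeed, if $f_\rho\in L_K^r(L^2_{\rho_X})$ for some $r>0$, then $\sum_{k\ge0}\|f_\rho-E_kf_\rho\|_\rho^2<\infty$, and Lemma 5 gives $f_\lambda\to f_\rho$ almost everywhere. The targets in Theorem 3(b) therefore satisfy no such condition.

**Remark 19.** Our counterexamples live on Cantor sets, and we make no claim for marginals with a density. Isotropic Matérn kernels in dimension $d\ge2$ and Sobolev spaces of noninteger order are not covered. The condition on $\lambda_m$ in Theorem 4(b) is sufficient and has not been optimized.
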